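# Minimum norm interpolation without weight decay: Implicit bias of gradient flow for a rare label

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that unregularized gradient flow for the mean squared error can drive a shallow ReLU network to an interpolant of globally minimal norm. The data are radially symmetric in odd dimension, with a non-zero label at the center of an unobserved ball and zero labels outside it. If the central label is rare and the inputs are small, an infinitely wide network with Gaussian initial weights of fixed size approaches the minimum Barron norm interpolant. This establishes, in an asymptotic regime, an implicit bias observed numerically by Park, Pelakh and Wojtowytsch. No convergence of the flow is assumed. We also determine the training time, identify a regime in which a different interpolant is selected, and treat gradient descent for finite networks and samples.

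## 1 Introduction

Training data do not determine the values of a wide neural network in a region which contains no samples. With weight decay, global risk minimizers fill such a region by a minimum norm interpolant (Park, Pelakh and Wojtowytsch, 2023). Without a regularizer, the choice is left to the optimizer.

Park et al. (2023) tested this choice on a problem with a known solution: fit the label $1$ at the origin and the label $0$ outside the unit ball. Unregularized training reproduced the shape of the minimum norm interpolant $f_d^*$, up to a rescaling. They pointed out that a theorem of this kind was available for classification with the logistic loss, but not for regression.

We make two contributions to this question.

1. We prove that **unregularized gradient flow selects the global minimum norm interpolant** in this problem when the central label is rare and the data are suitably scaled (Theorem 2.1). We identify the norm which is minimized and the time which training takes. The result carries over to gradient descent for finite networks and samples (Corollary 2.3).
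2. With weight decay, we prove that **all radial critical points** of bounded norm and vanishing risk converge to $f_d^*$ (Theorem 2.4). This needs neither a rare label nor a rescaling.

Both results rest on a lower bound for the gradient of the risk at networks of suboptimal norm (Proposition D.1).

### 1.1 Previous work

**Minimum norm interpolation.** The univariate problem was studied by Savarese et al. (2019) and Hanin (2021). Boursier and Flammarion (2023) showed that its solution changes when biases are penalized. Ongie et al. (2020) described the multivariate norm by the Radon transform. Wojtowytsch (2022) constructed $f_d^*$ by a reduction to polynomial approximation, which we adapt in Section 3. These works concern global minimizers rather than training.

**Implicit bias.** For losses with exponential tails, gradient flow on homogeneous networks tends to a first order stationary point of the margin once the data are separated (Lyu and Li, 2020; Ji and Telgarsky, 2020). Kunin et al. (2023) treat parameters with different degrees of homogeneity. Chizat and Bach (2020) obtain global optimality at infinite width, assuming that the flow converges in a suitable sense.

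For the square loss, small initialization leads to minimal norm in diagonal linear networks (Woodworth et al., 2020). The closest result for ReLU networks is that of Boursier, Pillaud-Vivien and Flammarion (2022), who require orthogonal inputs; see also Town et al. (2026). Lai et al. (2026) treat one or two neurons with high-dimensional features. A minimum norm bias cannot hold for all data sets (Vardi and Shamir, 2021; Chistikov, Englert and Lazić, 2023).

**Mean field training.** We use the infinite width model of Chizat and Bach (2018), Mei, Montanari and Nguyen (2018) and Wojtowytsch (2020). Hajjar and Chizat (2022) studied its reduction under symmetries.

### 1.2 Preliminaries

**Conventions.** The dimension $d=2k+1\geq3$ is odd and $\sigma(z)=\max\{z,0\}$. An infinitely wide network consists of a random vector $\theta=(a,w,b)\in\mathbb R\times\mathbb R^d\times\mathbb R$ with finite second moments and an output bias $c\in\mathbb R$. It represents
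$$f(x)=c+\mathbb E\big[a\,\sigma(w\cdot x+b)\big].$$
We call the network *radial* if the law of $\theta$ is invariant under rotations of $w$.

Fix a rotation invariant probability measure $\mu_0$ on $\{\|x\|\geq1\}$ with finite second moment. We also write $\mu_0$ for the law of $\|x\|$, and assume that its restriction to some interval $[1,1+\delta_0]$, $0<\delta_0\le1$, has a positive Lipschitz density $g$. For instance, $\|x\|$ may be uniform on $[1,7]$, as in Park et al. (2023).

The data distribution $\mu$ depends on $p\in(0,1)$, $\rho\in[0,1)$, $\varepsilon\in(0,1]$ and $h>0$:

- With probability $p$, a sample is $(\varepsilon x,h)$, where $x$ is uniform on the sphere of radius $\rho$.
- With probability $1-p$, it is $(\varepsilon x,0)$, where $x\sim\mu_0$.

The original benchmark has $\rho=0$ and $\varepsilon=h=1$. The risk is $\mathcal R(f)=\frac12\int(y-f(x))^2\,d\mu$.

A *gradient flow* is a family of networks $f_t$ with locally absolutely continuous parameter paths and locally bounded second moments such that, almost surely and for almost every $t$,
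$$\dot a=\int(y-f_t)\,\sigma(w\cdot x+b)\,d\mu,\qquad(\dot w,\dot b)=a\int(y-f_t)\,\xi(x)\,(x,1)\,d\mu,\qquad\dot c=\int(y-f_t)\,d\mu.\tag{1}$$
Here $\xi(x)$ is any measurable selection from the subdifferential $\partial\sigma(w\cdot x+b)$.

We initialize with gain $\alpha>0$ at $c=0$ and $\theta=\alpha\,(a^0,w^0,\varepsilon b^0)$, so the biases are scaled with the inputs. The law of $\theta^0=(a^0,w^0,b^0)$ is fixed, radial and invariant under $a^0\mapsto-a^0$. In particular, $f_0\equiv0$. We assume that $a^0,w^0\neq0$ almost surely and that $b^0/\|w^0\|$ lies in every open subinterval of $(-1,1)$ with positive probability. Independent centered Gaussians qualify.

Radial gradient flows exist (Appendix F). Our results hold for all of them, so uniqueness is not needed.

**Concepts.** The Barron semi-norm $[f]_{\mathcal B}$ is the infimum of the weight decay $\frac12\mathbb E[a^2+\|w\|^2]$ over all representations $f(x)=f(0)+\mathbb E[a(\sigma(w\cdot x+b)-\sigma(b))]$. By Wojtowytsch (2022, Theorem 3.1), exactly one radial function $f_d^*$ minimizes it subject to
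$$f(0)=1,\qquad f(x)=0\quad\text{for }\|x\|\geq1.\tag{2}$$
More generally, for $\varepsilon\in[0,1]$ let $B_\varepsilon$ be the minimum of $\frac12\mathbb E[a^2+\|w\|^2+\varepsilon^2b^2]$ subject to (2). We denote the unique radial minimizer by $f^*_{d,\varepsilon}$ (Proposition 3.1). Thus $f^*_{d,0}=f_d^*$ and $B_0=[f_d^*]_{\mathcal B}$.

## 2 Convergence results

We measure the progress of training by
$$M_t=1-\sqrt{\mathcal R(f_t)/\mathcal R(f_0)}\in[0,1].$$

**Theorem 2.1.** *Consider a sequence of parameters $(p,\rho,\varepsilon,h,\alpha)$ such that $\varepsilon\to\varepsilon_*\in[0,1]$ and*
$$\rho\to0,\qquad h\varepsilon\to0,\qquad\tau:=\frac{\alpha^2\varepsilon}{h}\to0,\qquad\frac p\tau\to0.\tag{3}$$
*For each member of the sequence, take any radial gradient flow. Fix $\eta\in(0,1)$ and let $T$ be the first time at which $M_t=1-\eta$. Then $T$ is eventually finite, and the following hold.*

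1. *Uniformly for $t\leq T$ and for $x$ in compact sets,*
$$h^{-1}f_t(\varepsilon x)-M_t\,f^*_{d,\varepsilon_*}(x)\to0.$$
2. *Uniformly for $t\le T$,*
$$\frac{\varepsilon}{2h}\,\mathbb E\big[a_t^2+\|w_t\|^2+b_t^2\big]-M_t\,B_{\varepsilon_*}\to0.$$
*If $\varepsilon_*=0$, the same holds without the term $b_t^2$.*
3. *The training time is*
$$T=(1+o(1))\,\frac{B_{\varepsilon_*}}{2ph\varepsilon}\,\log\frac1\tau.$$

The main case is
$$h=\alpha=1,\qquad\rho=0,\qquad p\ll\varepsilon\ll1.$$
Here the initial weights are fixed. Letting $\eta\to0$ slowly, we obtain $f_T(\varepsilon\,\cdot)\to f_d^*$. The weight decay of the trained network is minimal among all interpolants up to a factor $1+o(1)$, although it plays no role in (1).

In general, $\tau$ compares the squared norm of the initialization with that of the solution. The condition $h\varepsilon\to0$ makes the output bias free of cost in the limit.

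**Remark 2.2.** Theorem 2.1 goes beyond the results of Section 1.1 in four respects.

1. The data are not orthogonal and are not fitted by a few neurons. The solution consists of $(d+3)/2$ spherical families of neurons with alternating signs, whose positions are found by training.
2. The norm is globally minimal, and nothing is assumed about the convergence of the parameters or the residual.
3. The conclusion holds along the trajectory. At time $t$, the network is close to the minimum norm interpolant of the reduced label $M_th$.
4. The implicit regularizer includes the hidden biases. If $\varepsilon=1$ and $ph\ll\alpha^2\ll h\ll1$, the limit is $f^*_{d,1}$, which differs from $f_d^*$.

We next pass to finite networks $f(x)=c+\sum_{i=1}^ma_i\sigma(w_i\cdot x+b_i)$.

**Corollary 2.3.** *Assume that $\mu_0$ has compact support, $|a^0|\le\|w^0\|$ almost surely, and $h=1$. For every $\delta>0$ there is $\delta_1>0$ such that, whenever $\varepsilon,\ p/\varepsilon,\ \rho\in(0,\delta_1)$, there is a time $T$ with the following property.*

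*Initialize $c=0$ and the neurons as independent copies of $m^{-1/2}(a^0,w^0,\varepsilon b^0)$. Perform $\lfloor T/\Delta t\rfloor$ gradient descent steps of size $\Delta t$ on the unregularized empirical risk of $n$ independent samples. Then, with probability tending to one as $m,n\to\infty$ and $\Delta t\to0$,*
$$\sup_{\|x\|\le1/\delta}|f(\varepsilon x)-f_d^*(x)|\le\delta,\qquad\Big|\frac\varepsilon2\sum_{i=1}^m\big(a_i^2+\|w_i\|^2\big)-[f_d^*]_{\mathcal B}\Big|\le\delta.$$

Finally, we consider explicit regularization. A network is a *critical point* of $\mathcal R+\frac\lambda2\mathbb E[a^2+\|w\|^2]$ if, for some selection $\xi$, the three right-hand sides in (1) equal $\lambda a$, $(\lambda w,0)$ and $0$ almost surely.

**Theorem 2.4.** *Let $\varepsilon=h=1$, $\rho=0$, and fix $p\in(0,1)$. Let $f_j$ be radial critical points for penalties $\lambda_j>0$. If $\mathcal R(f_j)\to0$ and their weight decay is bounded, then $f_j\to f_d^*$ uniformly on compact sets, and their weight decay converges to $[f_d^*]_{\mathcal B}$.*

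Theorems 2.1 and 2.4 are proved in Appendix E, and Corollary 2.3 in Appendix F.

## 3 Minimum norm interpolants

Let $X$ be the first coordinate of a uniform point on $S^{d-1}$. For $r,s\geq0$, set
$$K(r,s)=\mathbb E\,\sigma(rX-s),\qquad\omega_\varepsilon(s)=\sqrt{1+\varepsilon^2s^2}.$$

**Proposition 3.1.** *For $\varepsilon\in[0,1]$ we have*
$$\frac2{B_\varepsilon}=\min_{\deg P\le k}\ \max_{0\le s\le1}\frac{|s+P(s^2)|}{\omega_\varepsilon(s)}.$$
*For the optimal polynomial, the maximum is attained at exactly $k+2$ points $0=s_0<\dots<s_{k+1}=1$. Define*
$$\nu^*=\mathrm{const}\cdot\sum_{i=0}^{k+1}\frac{\delta_{s_i}}{\prod_{l\neq i}(s_i^2-s_l^2)},\qquad\text{normalized by }\int s\,d\nu^*=2.\tag{4}$$
*Then $f^*_{d,\varepsilon}(x)=1+\int K(\|x\|,s)\,d\nu^*(s)$ is the unique radial minimizer. It equals $f_d^*$ if and only if $\varepsilon=0$.*

The case $\varepsilon=0$ is due to Wojtowytsch (2022). We give a proof for all $\varepsilon$ in Appendix B. For example, if $d=3$ and $\varepsilon=0$, then $K(r,s)=\sigma(r-s)^2/(4r)$ and $\nu^*=-6\delta_0+8\delta_{1/2}-2\delta_1$.

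## 4 Relating interpolation and margin maximization

This section describes the mechanism informally.

After the risk is divided by $p$, the zero labels carry a diverging weight and act as constraints. Slow motion along such a constraint set also appears in Li, Wang and Arora (2022). In our case the set is a cone, since zero labels are preserved when a network is multiplied by a constant. On this cone, training increases a single number, the output at the center.

The ratio of $M_t$ to the squared norm of the parameters therefore behaves like the smoothed margin of Lyu and Li (2020). The squared norm has to grow by a factor of order $1/\tau$, which gives the margin time to approach a stationary value. Two difficulties remain.

**A stationary margin might not be optimal.** Neurons whose hyperplane lies at distance $s\le1$ from the origin move in a potential of the form $\lambda s+P(s^2)$ with $\deg P\le k$. The zero labels force them to occupy at least $k+2$ positions with alternating signs. By Descartes' rule of signs, a stationary configuration then occupies every extremum of the potential. This is Chebyshev's criterion for global optimality.

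**The constraints are degenerate.** The optimal network has neurons at $s=1$, exactly where the data begin. Just beyond this point the potential need not stay bounded, so stationarity does not obviously pass to the limit. Appendix C shows that the net mass arriving at $s=1$ lies where the potential is close to its polynomial part. The outcome is a lower bound for slopes in the spirit of Sandier and Serfaty (2004).

## 5 Conclusion

For the radial bump with a rare label, minimum norm interpolation is a provable consequence of gradient descent.

1. The zero labels supply the scale invariance which the exponential tail of the loss supplies in classification.
2. The selected norm is the Euclidean norm of all hidden parameters. It reduces to the Barron semi-norm for small inputs.
3. To leading order, the time needed to learn the label is proportional to the minimal norm.

The results have limits. They concern odd dimensions and radial initial laws, and give no rate of convergence. Theorem 2.1 follows the flow to any prescribed relative accuracy, but does not describe the limit $t\to\infty$ at fixed parameters. The experiments of Park et al. (2023) use $p\in[0.1,0.4]$ and $\varepsilon=h=1$. Unregularized training at those values remains open.

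# Appendix

Constants $C$ may change from line to line. They may depend on $d$, $\mu_0$, the law of $\theta^0$ and bounds assumed in the statement at hand. For functions of the radius, $\|F\|$ is the norm in $L^2(\mu_0)$.

We use Descartes' rule of signs in the following form. A non-zero polynomial with at most $j+1$ monomials has at most $j$ positive zeros, counted with multiplicity. If it has $j$, then it has $j+1$ non-zero coefficients, and their signs alternate.

## A Radial profiles

The kernel $K$ is continuous and $1$-Lipschitz in $r$. It satisfies $0\le K\le r$ and vanishes for $s\geq r$. Since $X$ has density $c_d(1-x^2)^{k-1}$, the function $K(r,\cdot)$ is $C^1$ and
$$\partial_s^2K(r,s)=c_d\,r^{1-2k}(r^2-s^2)^{k-1}\qquad\text{for }s<r.\tag{5}$$
For $r>0$ we have $\partial_sK(r,0)=-\frac12$. Hence $K$ agrees for $s\le r$ with
$$\tilde K(r,s)=-\frac s2+\sum_{i=0}^ke_i\,r^{1-2i}s^{2i},\qquad e_i\neq0.\tag{6}$$
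The polynomial $\tilde K(r,\cdot)$ has a zero of order $k+1$ at $s=r$.

For a neuron with $w\ne0$, write $s=|b|/\|w\|$. The average of $\sigma(w\cdot x+b)$ over the sphere of radius $r$ is $\sigma(b)+\|w\|K(r,s)$. The radial average of a network is therefore
$$F(r)=F(0)+\int_{[0,\infty)}K(r,s)\,d\nu(s),\qquad\text{where }\int\varphi\,d\nu=\mathbb E\big[a\|w\|\varphi(s)\big].\tag{7}$$
We call any function of this form, with a finite signed measure $\nu$, a *profile*. Its Lipschitz constant is at most the total variation of $\nu$. By Young's inequality,
$$\int\omega_\varepsilon\,d|\nu|\le\tfrac12\,\mathbb E\big[a^2+\|w\|^2+\varepsilon^2b^2\big].\tag{8}$$

Set $J=k+2$ and define the differential operator
$$\mathcal D=\frac{s^{2k}}{c_d\,2^{k-1}(k-1)!}\Big(-\frac1s\,\partial_s\Big)^k\partial_s^2=\sum_{i\le J}p_i(s)\,\partial_s^i .$$
Its coefficients are smooth on $(0,\infty)$, and $\mathcal D\tilde K(r,\cdot)=0$.

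**Lemma A.1.** *If $F$ is a profile and $\psi\in W^{J,\infty}$ has compact support in $(0,\infty)$, then*
$$\int\psi\,d\nu=\int_0^\infty F\,\mathcal D\psi\,dr.$$

*Proof.* Let $\tilde\psi(s)=\int K(r,s)\,\mathcal D\psi(r)\,dr$. By (5) and the substitution $t=r^2/2$,
$$\tilde\psi''(s)=\frac1{(k-1)!}\int_{s^2/2}^\infty\Big(t-\frac{s^2}2\Big)^{k-1}(-\partial_t)^k\big[\psi''(\sqrt{2t})\big]\,dt=\psi''(s).$$
Both functions vanish for large $s$, so $\tilde\psi=\psi$. Differentiating at $s=0$ gives $\int\mathcal D\psi\,dr=0$. The claim follows from (7) and Fubini's theorem. ∎

We call a measure on $[0,1]$ *admissible* if it annihilates $1,s^2,\dots,s^{2k}$. A non-zero admissible measure has at least $k+2$ points in its support. If its support is finite, its weights change sign at least $k+1$ times. Otherwise a polynomial of degree at most $k$ in $s^2$ would match their signs.

**Lemma A.2.** *If a profile vanishes on $[1,1+\delta_0]$, then $\nu$ vanishes on $(1,1+\delta_0)$, its restriction to $[0,1]$ is admissible, and $F(0)=\frac12\int_{[0,1]}s\,d\nu$.*

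*Proof.* The first claim follows from Lemma A.1. For $1<r<1+\delta_0$, equation (6) then gives
$$0=F(0)-\frac12\int_{[0,1]}s\,d\nu+\sum_{i=0}^ke_i\,r^{1-2i}\int_{[0,1]}s^{2i}\,d\nu.$$
The powers of $r$ which occur are linearly independent. ∎

## B The extremal problem

**Lemma B.1.** *Let $Y(s)=\lambda s+P(s^2)$ with $\lambda>0$ and $\deg P\le k$, and let $Z=Y/\omega_\varepsilon$. Assume that, for some $\Lambda>0$, $Z$ takes the values $\pm\Lambda$ with alternating signs at points $0\le s_0<\dots<s_{k+1}\le1$. Assume also that $Z'(s_i)=0$ whenever $0<s_i<1$. Then $s_0=0$, $s_{k+1}=1$, and $|Z|<\Lambda$ at all other points of $[0,1]$.*

*Proof.* There are zeros $z_i\in(s_{i-1},s_i)$ of $Y$ for $1\le i\le k+1$. By Descartes' rule, they are simple, there are no other positive zeros, $Y(0)<0$, and $Y$ has degree $2k$. The polynomial
$$Q=\omega_\varepsilon^3Z'=(1+\varepsilon^2s^2)Y'-\varepsilon^2sY$$
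has the form $\lambda+s\tilde P(s^2)$ with $\deg\tilde P\le k$. It thus has at most $k+1$ positive zeros.

The values $Q(z_i)$ alternate in sign. Both $Q(0)$ and $Q(z_1)$ are positive. For large $s$, $Q$ has the sign of the leading coefficient of $Y$, which is the sign of $Q(z_{k+1})$. Counted with multiplicity, $Q$ therefore has an odd number of zeros in each of the $k$ intervals $(z_i,z_{i+1})$, and an even number in each of $(0,z_1)$ and $(z_{k+1},\infty)$.

These numbers must be one and zero respectively. So $s_1,\dots,s_k$ are the only positive critical points of $Z$. This forces $s_0=0$ and $s_{k+1}=1$, and $Z$ is strictly monotone between consecutive points $s_i$. ∎

*Proof of Proposition 3.1.* **Step 1.** The functions $s^{2i}/\omega_\varepsilon$, $0\le i\le k$, form a Haar system on $[0,1]$. By the alternation theorem (Cheney, 1966, Chapter 3), the optimal error $Z^*=(s+P(s^2))/\omega_\varepsilon$ attains its maximal modulus $E>0$ with alternating signs at $k+2$ points. By Lemma B.1, these include $0$ and $1$, and there are no others.

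For admissible $\nu$,
$$\int s\,d\nu=\int Z^*\omega_\varepsilon\,d\nu\le E\int\omega_\varepsilon\,d|\nu|.\tag{9}$$
The admissible measures on $\{s_0,\dots,s_{k+1}\}$ are the multiples of the divided difference in (4), whose weights alternate in sign. Hence $\nu^*$ is well defined, and equality holds in (9) exactly for its non-negative multiples.

**Step 2.** By (6), the function $f^*_{d,\varepsilon}$ satisfies (2). It is realized with equality in (8) by neurons with uniformly distributed directions, $b=-s_i\|w\|$ and $|a|=\omega_\varepsilon(s_i)\|w\|$. Conversely, apply Lemma A.2, (8) and (9) to the radial average of any competitor. Its cost is at least $2/E$, with equality only if $\nu=\nu^*$. For $\varepsilon=0$ this argument needs no moment of $b$, so $f^*_{d,0}=f_d^*$.

**Step 3.** Take the nodes for $\varepsilon=0$, move $t_i=s_i^2$ with velocity $t_i(1-t_i)$, and keep $\nu$ defined by (4). By optimality, the total variation of $\nu$ is stationary. The logarithmic derivative of the $i$-th weight is $kt_i$ plus a constant independent of $i$.

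For $\varepsilon>0$, the derivative of $\int\omega_\varepsilon\,d|\nu|$ thus has two parts. The motion of the interior nodes contributes a positive term. The change of weights contributes a positive multiple of the covariance of $s^2$ and $\omega_\varepsilon(s)$ under the normalized measure $|\nu|$. This is positive, since both functions increase. So this measure is not optimal for $\varepsilon>0$. As a profile determines its measure, $f^*_{d,\varepsilon}\ne f_d^*$. ∎

From now on, $\varepsilon_j\to\varepsilon_*$ in $[0,1]$. We write $\omega_j=\omega_{\varepsilon_j}$, $\omega=\omega_{\varepsilon_*}$ and $\gamma_*=1/B_{\varepsilon_*}$. The measure $\nu^*$ is the one associated with $\varepsilon_*$.

**Lemma B.2.** *Let $F_j$ be profiles with $\int\omega_j\,d|\nu_j|\le1$ and $\|F_j\|\to0$. Along a subsequence, $\nu_j\to\nu_\infty$ vaguely on $[0,\infty)$ and $F_j\to F$ locally uniformly. The limit is a profile with measure $\nu_\infty$ to which Lemma A.2 applies, and $F(0)\le\gamma_*$. If $F(0)=\gamma_*$, then $\nu_\infty=\gamma_*\nu^*$.*

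*Proof.* The $F_j$ are $1$-Lipschitz, so $F_j(0)$ is bounded. We can pass to the limit in (7), since $K(r,\cdot)$ is continuous with compact support. The limit vanishes on $[1,1+\delta_0]$, and $\int\omega\,d|\nu_\infty|\le1$. Now use (9) and its case of equality. ∎

## C The boundary layer

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$. Write $z=s-1$ and $\chi_\delta(s)=\chi(z/\delta)$.

**Lemma C.1.** *Let $F$ be a profile and $\kappa>0$. Set $U=0$ for $s\le1$ and*
$$U(s)=\kappa\int_1^s\tilde K(r,s)F(r)g(r)\,dr\qquad\text{for }1\le s\le1+\delta_0.$$
*Assume that $\kappa\|F\|^2+\int_{(1,1+\delta_0]}|U'|\,d|\nu|\le A$. There are $C,\vartheta>0$, depending only on $A$, $d$ and $\mu_0$, with the following property. For all $\delta\in(0,\delta_0)$ and $\zeta>0$ there is $\delta'\in(0,\delta]$ such that*
$$\sup_{[1,1+\delta']}|U|\le\zeta,\qquad\Big|\int(\chi_\delta-\chi_{\delta'})\,d\nu\Big|\le\frac{C\delta^\vartheta}\zeta.$$

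*Proof.* **Step 1. Pointwise bounds.** Define
$$G(s)=|F(s)|+\frac1z\int_1^s|F|\,dr,\qquad\Gamma(\delta)=\kappa\int_1^{1+\delta}G^2\,ds.$$
By Hardy's inequality, $\Gamma(\delta)\le9\kappa\int_1^{1+\delta}F^2\,ds\le C$.

Since $\tilde K(r,\cdot)$ vanishes to order $J-1$ at $r$, differentiation under the integral gives, for $0<z<\delta_0$,
$$|U(s)|\le C\kappa z^{J-1}\int_1^s|F|\,dr,\qquad|U^{(i)}|\le C\kappa z^{J-i}G\quad(0\le i\le J),\qquad\mathcal DU=-\kappa gF.\tag{10}$$
The last identity uses $\mathcal D\tilde K(r,\cdot)=0$ and $p_J(r)\,\partial_s^{J-1}\tilde K(r,r)=-1$, which follows from (5). Moreover, $U^{(J)}$ is Lipschitz on $(1,1+\delta_0)$, because $F$ and $g$ are.

**Step 2. Decay of $\Gamma$.** The function $\psi=\chi_\delta\,zU'$ belongs to $W^{J,\infty}$, since $(zU')^{(i)}=zU^{(i+1)}+iU^{(i)}$ vanishes at $z=0$ for $i<J$. We compute
$$\mathcal D(zU')=z(\mathcal DU)'+J\,\mathcal DU+\sum_{i\le J}\big((i-J)p_i-zp_i'\big)U^{(i)}.$$
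By (10), the sum is bounded by $C\kappa zG$. The terms of $\mathcal D\psi$ in which a derivative falls on $\chi_\delta$ are supported in $\delta/2\le z\le\delta$ and bounded by $C\kappa G$. An integration by parts gives
$$\int_1^{1+\delta}\chi_\delta F\big(z(gF)'+JgF\big)=\Big(J-\frac12\Big)\int_1^{1+\delta}\chi_\delta gF^2+\frac12\int_1^{1+\delta}z(\chi_\delta g'-\chi_\delta'g)F^2.$$
By Lemma A.1, $|\int F\,\mathcal D\psi|=|\int\psi\,d\nu|\le A\delta$. Together, these estimates yield
$$\Gamma(\delta/2)\le C\kappa\int_1^{1+\delta}\chi_\delta gF^2\le C\delta+C\big(\Gamma(\delta)-\Gamma(\delta/2)\big).$$
Following the hole-filling argument of Widman (1971), we rearrange this to $\Gamma(\delta/2)\le\frac C{C+1}\Gamma(\delta)+\delta$. Iteration gives $\Gamma(\delta)\le C\delta^\vartheta$ for some $\vartheta>0$.

**Step 3. Choice of $\delta'$.** By Lemma A.1, $|\int(\chi_\delta-\chi_{\delta/2})\,d\nu|\le C\delta^{-J}\int_1^{1+\delta}|F|$. With (10) and the Cauchy–Schwarz inequality,
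$$\sup_{[1,1+\delta]}|U|\cdot\Big|\int(\chi_\delta-\chi_{\delta/2})\,d\nu\Big|\le\frac{C\kappa}\delta\Big(\int_1^{1+\delta}|F|\Big)^2\le C\,\Gamma(\delta)\le C\delta^\vartheta.\tag{11}$$
Let $\delta'=2^{-i}\delta$, where $i\geq0$ is minimal with $\sup_{[1,1+\delta']}|U|\le\zeta$. Such an $i$ exists since $U$ is continuous and $U(1)=0$. At the scales $\delta,\delta/2,\dots,2\delta'$, the supremum in (11) exceeds $\zeta$. Summing over these scales proves the claim. ∎

## D A lower bound for the slope

**Proposition D.1.** *Let $F_j$ be profiles with $\int\omega_j\,d|\nu_j|\le1$, $\|F_j\|\to0$ and $F_j(0)\to\bar\ell>0$. Let $\kappa_j>0$, $\rho_j\to0$ and $R_j\to\bar R>0$. Set*
$$V_j(s)=R_jK(\rho_j,s)-\kappa_j\int K(r,s)F_j(r)\,d\mu_0(r),\qquad Z_j=V_j/\omega_j.$$
*Assume that*
$$\kappa_j\int F_j\,d\mu_0\to\bar R,\qquad\kappa_j\|F_j\|^2+\int_{(0,2]}|Z_j'|\,d|\nu_j|\le C.$$
*Then the quantities*
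$$I_j=\int_{[0,2]}|Z_j|\sqrt{Z_j^2+(Z_j')^2\,1_{s>0}}\ \omega_j\,d|\nu_j|$$
*satisfy $\liminf I_j\geq\bar R^2\bar\ell^2$. The inequality is strict if $\bar\ell<\gamma_*$.*

*Proof.* We may pass to a subsequence along which $I_j$ converges to its lower limit, assumed finite, and Lemma B.2 applies. Let $\nu$ be the restriction of $\nu_\infty$ to $[0,1]$. It is admissible, with $\int s\,d\nu=2\bar\ell$ and $\int\omega\,d|\nu|\le1$. The integrals $\int_{[0,2]}V_j^2\,d|\nu_j|$ and $\int_{(0,2]}|V_j'|\,d|\nu_j|$ are bounded.

**Step 1. The polynomial part.** Let
$$Y_j(s)=-\kappa_j\int\tilde K(r,s)F_j(r)\,d\mu_0(r)=\lambda_js+P_j(s^2).$$
Then $\lambda_j\to\bar R/2$ and $\deg P_j\le k$. On $[0,1+\delta_0]$ we have
$$V_j=Y_j+R_jK(\rho_j,\cdot)+U_j,$$
with $U_j$ as in Lemma C.1. The middle term is $O(\rho_j)$ and is supported in $[0,\rho_j]$.

Suppose that the coefficients of $Y_j$ are unbounded. After normalization, a subsequence converges to a non-zero polynomial $P(s^2)$ with $\deg P\le k$. By lower semi-continuity, $\int_{[0,1)}P(s^2)^2\,d|\nu|=0$. This is impossible, since the support of $\nu$ has at least $k+1$ points in $[0,1)$.

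We may therefore assume that $Y_j\to Y=\bar Rs/2+P(s^2)$. Set $Z=Y/\omega$. In particular, Lemma C.1 applies to $U_j$ with a constant $A$ independent of $j$.

**Step 2. Passing to the limit.** We claim that
$$\lim I_j\geq\int_{[0,1]}|Z|\sqrt{Z^2+(Z')^2\,1_{0<s<1}}\ \omega\,d|\nu|.\tag{12}$$
Fix small $\delta,\zeta>0$. We have $Z_j\to Z$ uniformly on $[0,1]$ and $Z_j'\to Z'$ uniformly on $[\delta,1]$. By lower semi-continuity, the interval $[0,1-\delta)$ contributes in the limit at least
$$\int_{[0,1-\delta)}|Z|\sqrt{Z^2+(Z')^2\,1_{s>\delta}}\ \omega\,d|\nu|.$$

To recover the atom at $1$, take $\delta_j'$ from Lemma C.1. Let $\varphi$ be continuous with $0\le\varphi\le1$, $\varphi=0$ on $[0,1-\delta]$ and $\varphi=1$ on $[1,\infty)$. Then
$$|\nu_j|\big([1-\delta,1+\delta_j']\big)\geq\Big|\int\varphi\chi_{\delta_j'}\,d\nu_j\Big|\geq\Big|\int\varphi\chi_\delta\,d\nu_j\Big|-\frac{C\delta^\vartheta}\zeta.$$
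Since $\nu_\infty$ vanishes on $(1,1+\delta_0)$, the last integral converges to $\int\varphi\,d\nu$. This in turn tends to $\nu(\{1\})$ as $\delta\to0$.

On $[1-\delta,1+\delta_j']$ we have $|V_j-Y(1)|\le\zeta+C\delta+o(1)$, and the integrand of $I_j$ is at least $V_j^2/\omega_j$. Letting $j\to\infty$, then $\delta\to0$ and finally $\zeta\to0$ proves (12).

**Step 3. The case of equality.** By (12), the Cauchy–Schwarz inequality and admissibility,
$$\lim I_j\geq\int Z^2\omega\,d|\nu|\geq\Big(\int Y\,d\nu\Big)^2=\bar R^2\bar\ell^2.$$
Assume that equality holds throughout. Then $Z=\pm\bar R\bar\ell$ on the support of $\nu_\pm$, and $Z'=0$ at all points of these supports in $(0,1)$. Since $Z'$ has finitely many zeros, $\nu$ has finite support, and its weights change sign at least $k+1$ times.

Lemma B.1 now shows that $|Z|\le\bar R\bar\ell$ on $[0,1]$. Hence
$$\bar R=\int Y\,d\nu^*\le\bar R\bar\ell\int\omega\,d|\nu^*|=\bar R\bar\ell/\gamma_*,$$
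that is, $\bar\ell\geq\gamma_*$. ∎

## E Proofs of the convergence theorems

### E.1 Rescaling and basic identities

We replace $(a,w,b,c,t)$ by
$$\big(\sqrt{\varepsilon/h}\;a,\ \ \sqrt{\varepsilon/h}\;w,\ \ b/\sqrt{\varepsilon h},\ \ c/h,\ \ ph\varepsilon\,t\big)$$
and keep the old names. The new network represents $h^{-1}f(\varepsilon x)$ and starts at $\sqrt\tau\,\theta^0$. Let $F$ be its profile, and set
$$\kappa=\frac{1-p}p,\qquad\beta=h\varepsilon,\qquad\ell=F(\rho),\qquad R=1-\ell,\qquad q=\kappa\|F\|^2.$$
Then $(1-M)^2=R^2+q$. Condition (3) gives $\beta\to0$, $\tau\to0$ and $\kappa\tau\to\infty$.

The mean residual and the potential are
$$u=R-\kappa\int F\,d\mu_0,\qquad V(s)=R\,K(\rho,s)-\kappa\int K(r,s)F(r)\,d\mu_0(r).$$
For $w\neq0$, equation (1) becomes
$$\dot a=\Phi,\qquad\dot w=a\nabla_w\Phi,\qquad\varepsilon^2\dot b=a\,\partial_b\Phi,\qquad\beta\dot c=u,\qquad\text{where }\Phi=u\,\sigma(b)+\|w\|V(s).\tag{13}$$
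We use the equation for $\dot b$ only when $b\neq0$. The choice of $\xi$ is then irrelevant, since a hyperplane can carry mass only at the origin, which does not contribute to $\dot w$. Define
$$H=\tfrac12\mathbb E\big[a^2+\|w\|^2+\varepsilon^2b^2\big],\qquad N=H+\beta c^2,\qquad D=\mathbb E\big[\dot a^2+\|\dot w\|^2+\varepsilon^2\dot b^2\big]+\beta\dot c^2.$$

An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule for $\sigma(w\cdot x+b)$ therefore holds for every selection $\xi$. Differentiation under the integrals is justified because (1) gives $\|\dot\theta\|\le C_t\|\theta\|$ with $C_t$ locally bounded. Thus $\frac{d}{dt}\frac12(R^2+q)=-D$.

Pairing (1) with the parameters and using homogeneity gives $\dot N=2(R\ell-q)$. In terms of $M$, these identities read
$$\dot M=\frac D{1-M},\qquad\dot N=2\big(M(1-M)-(\ell-M)\big).\tag{14}$$
Since $|R|\le1-M\le1$, we have $0\le M\le\ell$ and $q\le1-R^2\le2\ell$. Since $F$ is $H$-Lipschitz, $\ell\le\|F\|+CH$. Also $\|F\|\le\sqrt{2\ell/\kappa}\le\ell/2+1/\kappa$. Altogether,
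$$0\le M\le\ell\le CH+2/\kappa,\qquad q\le2\ell,\qquad\dot N\le2M(1-M).\tag{15}$$

### E.2 Proof of Theorem 2.1

All estimates are asserted sufficiently far along the sequence of parameters. We call $\gamma=M/N$ the *margin*.

**Step 1. The margin becomes positive.** Fix $k+2$ disjoint compact intervals $S_i\subset(0,1)$ of positive length. By Descartes' rule and compactness, there is $c_0>0$ with the following property. If $Y=\lambda s+P(s^2)$ with $\lambda\geq\frac14$ and $\deg P\le k$, then $|Y|\geq c_0$ on one of the intervals, and $|Y'|\geq c_0$ on one of the intervals.

By the assumption on $\theta^0$ and Chebyshev's inequality, there is $c_1>0$ such that, as long as
$$\|\theta_t-\theta_0\|_{L^2}\le c_1\sqrt\tau,\tag{16}$$
each of the events $\{|a|,\|w\|\geq c_1\sqrt\tau,\ \pm b/\|w\|\in S_i\}$ has probability at least $c_1$.

On these events, $\Phi=\|w\|Y^\pm(s)$ with $Y^\pm=\frac{R\pm u}2s+P(s^2)$. Under (16) we have $H\le C\tau$, so $R\geq\frac12$ by (15). One of the two linear coefficients is thus at least $\frac14$. By (13), there is $c_2>0$ such that
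$$\|\dot a\|_{L^2}\geq c_2\sqrt\tau,\qquad\varepsilon^2\|\dot b\|_{L^2}\geq c_2\sqrt\tau.$$
Consequently,
$$\dot M\geq D\geq c_2\sqrt\tau\,\|\dot\theta\|_{L^2}\geq c_2^2\tau.$$
So $M$ reaches $c_1c_2\tau$ at a time $t_1\le c_1/c_2$, and (16) holds until then. By (15), $N\le C\tau$ on $[0,t_1]$. Hence $\gamma(t_1)\geq2\gamma_0$ for a constant $\gamma_0\in(0,\gamma_*/4)$.

**Step 2. An upper bound for the margin.** Uniformly for $t\geq t_1$, we have $\kappa\ell\geq c_1c_2\kappa\tau\to\infty$. By (15),
$$\ell\le C_1H,\qquad\kappa H\to\infty,\qquad\|F/H\|^2\le\frac{2C_1}{\kappa H}\to0.$$
By (8), Lemma B.2 applies to $F/H$ along any choice of times $t\geq t_1$. There are thus numbers $\gamma'\to\gamma_*$ such that
$$M\le\ell\le\gamma'H\le\gamma'N\qquad\text{for all }t\geq t_1.\tag{17}$$

**Step 3. A suboptimal margin forces excess dissipation.** Let $M_1=\min\{\gamma_0/(3C_1),\,1-\eta\}$ and fix a small $\delta\in(0,\gamma_*/2)$. We claim that there is $\zeta>0$ such that, at almost every $t\geq t_1$ with $M\le M_1$ and $\gamma\geq\gamma_0$,
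$$\frac D{2N(1-M)^2\gamma^2}\ \geq\ \begin{cases}1-\delta&\text{always,}\\ 1+\zeta&\text{if }\gamma\le\gamma_*-\delta.\end{cases}\tag{18}$$
To prove this, consider a subsequence of parameters and such times along which $D/N$ is bounded. We may assume that $M$, $R$, $\gamma$ and $\ell/N$ converge to $\bar M$, $\bar R$, $\bar\gamma$ and $\bar\ell$. It suffices to show that
$$\liminf\frac D{2N}\geq(1-\bar M)^2\bar\gamma^2,\qquad\text{with strict inequality if }\bar\gamma<\gamma_*.\tag{19}$$

At these times, $N\le1/\gamma_0$ and $\ell\le\frac13$. Also $u^2\le\beta D\to0$. Let $Z=V/\omega_\varepsilon$. A direct computation, valid for any function $V$, gives
$$(V-sV')^2+\varepsilon^{-2}(V')^2=Z^2+\varepsilon^{-2}\omega_\varepsilon^4(Z')^2\geq Z^2+(Z')^2.$$
By (13), $a^2$ times the left-hand side equals $\|\dot w\|^2+\varepsilon^2\dot b^2$ if $b<0$. If $b>0$, the same holds with $V+us$ in place of $V$. If $b=0$, then $\|\dot w\|=|aZ(0)|$. For neurons with $w\ne0$ and $s\le2$, we obtain
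$$X_1:=\|w\|\,\omega_\varepsilon|Z|\le|\dot a|+2|u|\,\|w\|,$$
$$X_2:=|a|\sqrt{Z^2+(Z')^2\,1_{s>0}}\le\sqrt{\|\dot w\|^2+\varepsilon^2\dot b^2}+3|u|\,|a|.$$
Set $X_1=X_2=0$ for all other neurons. Then $\mathbb E[X_1^2+X_2^2]\le D+o(N)$.

We apply Proposition D.1 with $F/N$, $\nu/N$ and $\kappa N$ in place of $F_j$, $\nu_j$ and $\kappa_j$. The corresponding potential is $V$. The hypotheses hold by Step 2 and because
$$\kappa\int F\,d\mu_0=R-u,\qquad\kappa N\|F/N\|^2=\frac qN\le2C_1,\qquad\int_{(0,2]}|Z'|\,d|\nu|\le\mathbb E\big[\|w\|X_2\big]\le CN.$$
Since $NI_j\le\mathbb E[X_1X_2]$, we conclude that $\liminf D/(2N)\geq\bar R^2\bar\ell^2$, strictly if $\bar\ell<\gamma_*$.

Finally, $R\ell-(1-M)M=(\ell-M)(1-\ell-M)\geq(\ell-M)/3$. Dividing by $N$ gives
$$\bar R\bar\ell\geq(1-\bar M)\bar\gamma+(\bar\ell-\bar\gamma)/3.$$
Here $\bar\ell\geq\bar\gamma$. If $\bar\gamma<\gamma_*$, then either $\bar\ell>\bar\gamma$ or $\bar\ell<\gamma_*$. This proves (19).

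**Step 4. The margin becomes optimal.** Suppose that $t\geq t_1$, $M\le M_1$ and $\gamma_0\le\gamma\le\gamma_*-\delta$. By (14), (15) and (18),
$$\frac d{dt}\log M\geq2(1+\zeta)(1-M)\gamma,\qquad\frac d{dt}\log N\le2(1-M)\gamma.$$
Therefore
$$\frac d{dt}\log\gamma\geq\frac\zeta{1+\zeta}\,\frac d{dt}\log M.$$
While $M\le M_1$, the margin thus stays above $\gamma_0$. It reaches $\gamma_*-\delta$ before $M$ exceeds $C_\delta\tau$, and does not fall below this value again.

The first line of (18) gives $\frac d{dt}\log\frac M{1-M}\geq2(1-\delta)\gamma$. So $M$ reaches $M_1$ at a time
$$t_2\le C_\delta+\frac{\log(1/\tau)}{2(1-\delta)(\gamma_*-\delta)}.\tag{20}$$
Since $\delta$ is arbitrary and (17) holds, $\gamma(t_2)\to\gamma_*$.

**Step 5. The margin stays optimal.** Let $e=\gamma'N-M$, so that $e(t_2)\to0$. By (17),
$$e\geq(\ell-M)+\gamma'\beta c^2.$$
By (14), $\dot N\geq2(M(1-M)-e)$. The Cauchy–Schwarz inequality gives $\dot N^2\le2(N+\beta c^2)D$, and therefore $\gamma'\dot N^2\le2(M+2e)D$.

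As long as $M_1\le M\le1-\eta$ and $e\le\eta M_1/2$, it follows that $\dot N\geq\eta M_1$ and
$$\dot e\le\Big(\frac{(1-M)(M+2e)}{M(1-M)-e}-1\Big)\dot M\le\frac{6e}{\eta M_1}\,\dot M.$$
In this range, $D$ is also bounded below by a positive constant. By Grönwall's inequality, $e\le e(t_2)\exp(6/(\eta M_1))\to0$. Hence $M$ reaches $1-\eta$ within a bounded time after $t_2$, and $e\to0$ uniformly on $[t_2,T]$.

**Step 6. Conclusion.** Take any sequence of times $t\le T$ and pass to a subsequence with $M\to\bar M$.

If $\bar M=0$, then $N\to0$ by Steps 1 and 4, and $F\to0$ locally uniformly by (15).

If $\bar M>0$, then $\gamma\to\gamma_*$ by Steps 4 and 5. By (17), $H\to\bar MB_{\varepsilon_*}$ and $\ell/H\to\gamma_*$. The case of equality in Lemma B.2 shows that $\nu\to\bar M\nu^*$ vaguely and that $F(\|x\|)\to\bar Mf^*_{d,\varepsilon_*}(x)$ locally uniformly. If $\varepsilon_*=0$, then $\frac12\mathbb E[a^2+\|w\|^2]$ has the same limit as $H$, since it lies between $H$ and the total variation of $\nu$. This proves claims 1 and 2.

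By (20) and Step 5, $T\le(1+o(1))\log(1/\tau)/(2\gamma_*)$. Conversely, $\frac d{dt}\log N\le2\gamma'$ for $t\geq t_1$, while $N(t_1)\le C\tau$ and $N(T)\geq(1-\eta)/\gamma'$. This gives the matching lower bound. Undoing the rescaling of time proves claim 3. ∎

### E.3 Proof of Theorem 2.4

We use the notation of Appendix E.1, except that now $H=\frac12\mathbb E[a^2+\|w\|^2]$. We suppress the index $j$ and write $\lambda'=\lambda/p$.

The equation for $c$ gives $u=0$. Consider a neuron with $a\|w\|\neq0$. The equation for $b$ gives $V'(s)=0$ if $s>0$. The other two give $\|w\|V(s)=\lambda'a$ and $aV(s)=\lambda'\|w\|$, so $|V(s)|=\lambda'$. Pairing the equations with the parameters yields
$$\lambda'H=R\ell-q.$$
By assumption, $\ell\to1$ and $\|F\|\to0$. Since $\ell\le\|F\|+CH$, the weight decay $H$ is bounded away from zero. It follows that $R>0$, $q\le R\ell$ and $\lambda'/R\le\ell/H$.

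As $H$ is bounded, every subsequence has a further subsequence with $\ell/H\to\bar\ell>0$. Apply Proposition D.1 with $\varepsilon_j=\rho_j=0$, $R_j=1$, the profiles $F/H$ and $\kappa_j=\kappa H/R$. The corresponding potential is $V/R$, whose derivative vanishes $|\nu|$-almost everywhere on $(0,\infty)$. Moreover,
$$\kappa_j\int\frac FH\,d\mu_0=1,\qquad\kappa_j\Big\|\frac FH\Big\|^2=\frac q{RH}\le\frac\ell H,\qquad I_j\le\Big(\frac{\lambda'}R\Big)^2\le\Big(\frac\ell H\Big)^2.$$
The inequality in Proposition D.1 is therefore not strict, so $\bar\ell\geq1/B_0$. Lemma B.2 now gives $H\to B_0$ and $f_j\to f_d^*$ locally uniformly. ∎

## F Existence of the flow and finite networks

We return to the original variables and keep the data distribution fixed. Constants may now depend on it.

**Existence.** Write $w_t=v_t\mathbf n$, where $\mathbf n$ is uniform on $S^{d-1}$, constant in time and independent of $(a_t,v_t,b_t)$. Suppose first that $(a,v,b)$ initially takes finitely many values. Then (1) is a finite-dimensional differential inclusion whose right-hand side is upper semi-continuous with non-empty compact convex values. Such an inclusion has a local solution (Aubin and Cellina, 1984, Chapter 2). The risk decreases, so $\|\dot\theta\|\le C\|\theta\|$ and $|\dot c|\le C$, and the solution is global.

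A general initial law is a limit of such laws in the quadratic Wasserstein distance. The same bounds make the laws of the paths tight, with uniformly integrable second moments. By Skorokhod's representation theorem, a subsequence of paths converges locally uniformly almost surely, and the outputs converge in $L^2(\mu)$. The derivatives converge weakly, so the limit solves (1) by convexity and upper semi-continuity.

*Proof of Corollary 2.3.* By Theorem 2.1 with small $\eta$, there is $\delta_1$ such that a radial flow satisfies both estimates at time $T$ with $\delta/2$ in place of $\delta$. Fix such parameters and such a flow $(\theta_t,c_t)$. We compare it with gradient descent by the usual coupling argument (Mei et al., 2018).

Let $\mathcal G(\theta,f)$ be the velocity of a neuron in (1), with any fixed value of $\sigma'(0)\in[0,1]$. Let $\mathcal G_n$ be its empirical version.

**Step 1. Stability.** The flow conserves $a^2-\|w\|^2-b^2$, so $|a_t|\le\|(w_t,b_t)\|$. The inputs are bounded. Their one-dimensional marginals have bounded densities, since $d\geq3$ and $\rho>0$. Hence
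$$\mu\big(|w\cdot x+b|\le r\big)\le\frac{Cr}{\|(w,b)\|}\qquad\text{for all }r>0.$$
Two neurons $\theta,\theta'$ can have different activation patterns at $x$ only if $|w\cdot x+b|\le C\|\theta-\theta'\|$. It follows that
$$\|\mathcal G(\theta',f_t)-\mathcal G(\theta_t,f_t)\|\le C\|\theta'-\theta_t\|\qquad\text{for all }\theta'\text{ and }t\le T.$$
In particular, $\dot\theta_t$ is Lipschitz in time with constant $C\|\theta_0\|$.

**Step 2. Sampling errors.** Half-spaces form a VC class, and $\{f_t:t\le T\}$ is compact in the uniform norm on the data. By the uniform law of large numbers,
$$\|\mathcal G_n(\theta',f_t)-\mathcal G(\theta',f_t)\|\le o(1)\,\|\theta'\|$$
uniformly in $\theta'$ and $t\le T$, where $o(1)$ tends to zero in probability. The sampling error in $\dot c$ is likewise $o(1)$.

Let $\theta_t^1,\dots,\theta^m_t$ be independent copies of the path $\theta_t$. Their empirical output converges to $f_t$, uniformly for $t\le T$ and bounded inputs. Their empirical second moments converge as well.

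**Step 3. Comparison.** Multiply the neurons of the finite network by $\sqrt m$. By homogeneity, gradient descent becomes the Euler scheme for $\mathcal G_n$, with output $\hat f=\hat c+\frac1m\sum_i\hat a_i\sigma(\hat w_i\cdot x+\hat b_i)$. Couple the initial values with those of the $\theta^i_t$. At time $t=l\Delta t$, set
$$d_l^2=\frac1m\sum_{i=1}^m\|\hat\theta^i_l-\theta^i_t\|^2+|\hat c_l-c_t|^2.$$
With probability tending to one, the following holds as long as $d_l\le1$. We have $|\hat f-f_t|\le Cd_l+o(1)$ on bounded sets, so Steps 1 and 2 give
$$d_{l+1}\le(1+C\Delta t)\,d_l+C\Delta t\,\big(\Delta t+o(1)\big).$$
Since $d_0=0$, the discrete Grönwall inequality shows that $\max_{l\le T/\Delta t}d_l\to0$ in probability. The output and the weight decay of the finite network therefore converge to those of the flow at time $T$. ∎
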